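\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}

\title{Path-dependent Hamilton--Jacobi equations:\\
A short proof of Gomoyunov's comparison\\ and uniqueness theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order path-dependent Hamilton--Jacobi equations whose viscosity solutions are defined by testing on compact sets of paths that are closed under stopping.
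We give a short, self-contained proof of Gomoyunov's two comparison theorems, and hence of uniqueness for prescribed terminal data.
In both, the Hamiltonian and the sub- and supersolutions are continuous.
In the first, the Hamiltonian is Lipschitz in the path for the supremum norm, with a constant growing at most linearly in the gradient.
In the second, the compact sets are closed under straight-line continuations of speed at most one, and the sub- and supersolutions are uniformly Lipschitz along these continuations.
We double the variables and use a soft maximum as the penalty; its smoothness follows from the ordinary chain rule.
Two of the original hypotheses are not needed: the uniform Lipschitz bound on the paths and, in the second theorem, the Lipschitz condition on the Hamiltonian.
\end{abstract}

\noindent\textit{Keywords:} path-dependent Hamilton--Jacobi equation, coinvariant derivatives, viscosity solution, comparison principle, soft maximum.

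\noindent\textit{2020 MSC:} 35R15, 35F21, 35D40.

\section{Introduction}

This paper concerns the comparison principle for viscosity solutions \cite{CL,CEL} of Hamilton--Jacobi equations in which the state is a continuous path and the derivatives are coinvariant.
These are the dynamic programming equations of control problems and games with delay; see the survey \cite{GL}.

We work with the notion of solution in which test functionals touch the solution on each member of a family of compact sets of paths.
It originates in the work of Soner \cite{Soner} and was developed for path-dependent equations by Lukoyanov (see \cite{L07,L09}).
The uniqueness theorem of \cite{L09} covers Hamiltonians that are Lipschitz with respect to finitely many values of the path and its $L^2$ norm.
Lipschitz conditions in the supremum norm were treated, under further restrictions on the Hamiltonian and the solutions, by Zhou \cite{Zhou} and by Kaise and coauthors; see \cite[Section 3.3]{G} for an account.
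Gomoyunov \cite{G} then proved comparison for merely continuous sub- and supersolutions when the Lipschitz constant grows at most linearly in the gradient.
He also proved it without this growth condition for sub- and supersolutions with an additional Lipschitz property.

Our aim is to simplify the proof of the theorems of \cite{G}.
Most of that proof is the construction of a penalty functional of two time--path pairs, extending a functional from \cite{Zhou}.
The penalty is smooth in each pair, it dominates the squared supremum distance between the stopped paths, and its derivatives in the two pairs are exactly opposite.
It is built in four steps, and its differentiability is established by a long case analysis that relies on a uniform Lipschitz bound for the paths.

We observe that two of these properties are needed only approximately.
The penalty may fall below the squared supremum distance by a small additive error, and its two gradients need only be opposite when the two times coincide.
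On a compact set of paths, both weaker requirements are met by the soft maximum
\[
    \frac1\beta \ln \biggl( \frac{1}{T+h} \int_{-h}^{T}
    e^{\beta \|x(\xi \wedge t) - y(\xi \wedge \tau)\|^2} \rd\xi \biggr)
\]
with $\beta$ large.
Its gradient is at most twice the supremum distance, \emph{whatever the value of $\beta$}, so the error can be reduced at no cost.
This yields all the comparison and uniqueness theorems of \cite{G}, with fewer hypotheses (Remark \ref{rem:scope}).
The proofs use only calculus and compactness.

Section \ref{sec:HJ} recalls the definitions.
Section \ref{sec:main} states the results and relates them to earlier work.
Section \ref{sec:penalty} establishes the properties of the soft maximum, and Section \ref{sec:proofs} contains the comparison argument.

\section{Path-dependent Hamilton--Jacobi equation and viscosity solutions}
\label{sec:HJ}

The setting is that of \cite[Section 2]{G}.
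Fix $n \in \mathbb{N}$, $T > 0$, and $h \geq 0$.
The Euclidean norm and inner product in $\R^n$ are $\|\cdot\|$ and $\langle \cdot, \cdot \rangle$, and $B(R) := \{s \in \R^n : \|s\| \leq R\}$.
The space $C := C([-h,T], \R^n)$ carries the supremum norm $\|\cdot\|_\infty$.
For $(t,x) \in [0,T] \times C$, the stopped path $x(\cdot \wedge t) \in C$ is $\xi \mapsto x(\min\{\xi,t\})$.
It depends continuously on $(t,x)$, because stopping does not increase distances and each path is uniformly continuous.

Let $D \subset C$ be closed under stopping, that is,
\begin{equation} \label{stop}
    x(\cdot \wedge t) \in D \quad \forall (t,x) \in [0,T] \times D.
\end{equation}
A functional $\varphi \colon [0,T] \times D \to \R$ is \emph{non-anticipative} if $\varphi(t,x) = \varphi(t, x(\cdot \wedge t))$ for all $(t,x)$.

Write $\Lip(t,x)$ for the set of paths $z \in C$ that agree with $x$ on $[-h,t]$ and are Lipschitz on $[t,T]$.
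A continuous functional $\psi \colon [0,T] \times C \to \R$ is \emph{coinvariantly smooth} ($ci$-smooth) if there are continuous maps $\partial_t \psi \colon [0,T) \times C \to \R$ and $\nabla \psi \colon [0,T) \times C \to \R^n$, its $ci$-derivatives, such that
\[
    \psi(t+\delta, z) - \psi(t,x)
    = \partial_t \psi(t,x)\, \delta
    + \langle \nabla \psi(t,x), z(t+\delta) - x(t) \rangle + o(\delta)
    \quad \text{as } \delta \to 0^+
\]
whenever $(t,x) \in [0,T) \times C$ and $z \in \Lip(t,x)$.
The remainder may depend on $t$ and $z$.

For a Hamiltonian $H \colon [0,T] \times C \times \R^n \to \R$, the equation under study is
\begin{equation} \label{HJ}
    \partial_t \varphi(t,x) + H\bigl(t, x, \nabla \varphi(t,x)\bigr) = 0,
    \quad (t,x) \in [0,T) \times C.
\end{equation}

\begin{definition} \label{def:local}
Let $D \subset C$ be non-empty, compact, and closed under stopping.
A continuous non-anticipative functional $\varphi \colon [0,T] \times D \to \R$ is a \emph{viscosity $D$-subsolution} of \eqref{HJ} if
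\[
    \partial_t \psi(t,x) + H\bigl(t, x, \nabla \psi(t,x)\bigr) \geq 0
\]
whenever $\psi$ is $ci$-smooth and $\varphi - \psi$ attains its maximum over $[0,T] \times D$ at a point $(t,x)$ with $t < T$.
Replacing ``maximum'' by ``minimum'' and ``$\geq$'' by ``$\leq$'' defines a \emph{viscosity $D$-supersolution}.
A \emph{viscosity $D$-solution} is a functional with both properties.
\end{definition}

\begin{definition} \label{def:global}
Let $\{D_p\}_{p \in P}$ be a family of non-empty compact subsets of $C$, each closed under stopping, whose union is dense in $C$.
A continuous non-anticipative functional $\varphi \colon [0,T] \times C \to \R$ is a \emph{viscosity $\{D_p\}_{p \in P}$-subsolution} of \eqref{HJ} if its restriction to $[0,T] \times D_p$ is a viscosity $D_p$-subsolution for each $p \in P$.
Supersolutions and solutions are defined in the same way.
\end{definition}

\section{Main results}
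\label{sec:main}

We begin with a single compact set, pass to families by density, and then discuss the relation to the literature.

\subsection{Local results}

\begin{theorem} \label{thm:1}
Let $D \subset C$ be a non-empty compact set satisfying \eqref{stop}, and assume the following.
\begin{itemize}
    \item[$(A.1)$] The restriction of $H$ to $[0,T] \times D \times \R^n$ is continuous.
    \item[$(A.2)$] For some $L_{H,D} > 0$ and all $t \in [0,T]$, $x, y \in D$, $s \in \R^n$,
    \[
        |H(t,x,s) - H(t,y,s)|
        \leq L_{H,D} (1 + \|s\|) \|x(\cdot \wedge t) - y(\cdot \wedge t)\|_\infty.
    \]
\end{itemize}
If $\varphi_1$ is a viscosity $D$-subsolution of \eqref{HJ}, $\varphi_2$ is a viscosity $D$-supersolution, and
\begin{equation} \label{terminal}
    \varphi_1(T,x) \leq \varphi_2(T,x) \quad \forall x \in D,
\end{equation}
then $\varphi_1 \leq \varphi_2$ on $[0,T] \times D$.
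\end{theorem}

The second theorem trades $(A.2)$ for regularity of $\varphi_1$ and $\varphi_2$.
Let $z_{t,x,v} \in \Lip(t,x)$ be the continuation of $x$ with constant velocity $v$, so that $z_{t,x,v}(\xi) = x(t) + (\xi - t) v$ for $\xi \in [t,T]$.
Consider the condition
\begin{equation} \label{lines}
    z_{t,x,v} \in D \quad \forall (t,x) \in [0,T) \times D, \ v \in B(1),
\end{equation}
whose case $v = 0$ gives \eqref{stop}.
When it holds, define for $\varphi \colon [0,T] \times D \to \R$
\[
    L_{\varphi,D} := \sup \frac{|\varphi(t+\delta, z_{t,x,v}) - \varphi(t,x)|}{\delta},
\]
the supremum being over $(t,x) \in [0,T) \times D$, $v \in B(1)$, and $\delta \in (0, T-t]$.

\begin{theorem} \label{thm:2}
Let $D \subset C$ be a non-empty compact set satisfying \eqref{lines}, and assume $(A.1)$.
If a viscosity $D$-subsolution $\varphi_1$ and a viscosity $D$-supersolution $\varphi_2$ of \eqref{HJ} satisfy \eqref{terminal}, and $L_{\varphi_1,D}$ and $L_{\varphi_2,D}$ are finite, then $\varphi_1 \leq \varphi_2$ on $[0,T] \times D$.
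\end{theorem}

Both theorems are proved in Section \ref{sec:proofs}.
Applying them to two solutions in both orders gives uniqueness.

\begin{theorem} \label{thm:local-uniq}
Let $D \subset C$ be a non-empty compact set satisfying \eqref{stop}, assume $(A.1)$, and fix $\sigma \colon D \to \R$.
\begin{itemize}
    \item[\rm (i)] Under $(A.2)$, at most one viscosity $D$-solution $\varphi$ of \eqref{HJ} has $\varphi(T,\cdot) = \sigma$.
    \item[\rm (ii)] Under \eqref{lines}, at most one viscosity $D$-solution $\varphi$ of \eqref{HJ} has $\varphi(T,\cdot) = \sigma$ and $L_{\varphi,D} < \infty$.
\end{itemize}
\end{theorem}

\subsection{Global results}

An inequality between continuous functionals that holds on every $[0,T] \times D_p$ extends by density to $[0,T] \times C$.
Theorems \ref{thm:1} and \ref{thm:2}, applied with $D = D_p$, therefore give the next two statements.

\begin{theorem} \label{thm:global}
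Let $\{D_p\}_{p \in P}$ be as in Definition \ref{def:global}, and assume $(A.1)$ for each $D_p$.
Let $\varphi_1$ be a viscosity $\{D_p\}_{p \in P}$-subsolution and $\varphi_2$ a viscosity $\{D_p\}_{p \in P}$-supersolution of \eqref{HJ}, with $\varphi_1(T,\cdot) \leq \varphi_2(T,\cdot)$ on $\bigcup_{p \in P} D_p$.
Suppose that either
\begin{itemize}
    \item[\rm (i)] $(A.2)$ holds for each $D_p$, with a constant that may depend on $p$; or
    \item[\rm (ii)] each $D_p$ satisfies \eqref{lines}, and $L_{\varphi_1,D_p}$ and $L_{\varphi_2,D_p}$ are finite for each $p$.
\end{itemize}
Then $\varphi_1 \leq \varphi_2$ on $[0,T] \times C$.
\end{theorem}

\begin{theorem} \label{thm:global-uniq}
Let $\{D_p\}_{p \in P}$ be as in Definition \ref{def:global}, assume $(A.1)$ for each $D_p$, and fix $\sigma \colon C \to \R$.
\begin{itemize}
    \item[\rm (i)] If $(A.2)$ holds for each $D_p$, at most one viscosity $\{D_p\}_{p \in P}$-solution $\varphi$ of \eqref{HJ} has $\varphi(T,\cdot) = \sigma$.
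    \item[\rm (ii)] If each $D_p$ satisfies \eqref{lines}, at most one viscosity $\{D_p\}_{p \in P}$-solution $\varphi$ of \eqref{HJ} has $\varphi(T,\cdot) = \sigma$ and $L_{\varphi,D_p} < \infty$ for all $p$.
\end{itemize}
\end{theorem}

\subsection{Remarks}

\begin{remark} \label{rem:scope}
Theorems \ref{thm:1} and \ref{thm:2} contain \cite[Theorems 3.1 and 3.2]{G}.
Theorems \ref{thm:local-uniq}, \ref{thm:global}, and \ref{thm:global-uniq} contain, respectively, Theorems 3.3--3.4, 3.5--3.6, and 3.7--3.8 of that paper.
The terminal condition is left implicit in the uniqueness statements there; it is necessary, since a solution plus a constant is again a solution.

Two hypotheses of \cite{G} are absent here.
First, the paths in each compact set are assumed there to have a common Lipschitz constant on $[0,T]$.
That constant enters the penalty of \cite{G}, but not ours.
Second, \cite[Theorem 3.2]{G} and its consequences assume that $H$ is Lipschitz in the path, uniformly for bounded gradients.
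Once the gradients are known to be bounded, uniform continuity of $H$ on compact sets suffices.
\end{remark}

\begin{remark} \label{rem:credit}
The doubling scheme is classical \cite{CL,CEL}, and its path-dependent form is due to Lukoyanov (see \cite{L07}).
Two further devices are taken from \cite[Section 5]{G}.
One is to fix the path penalty before strengthening the time penalty.
The other is the gradient bound in the proof of Theorem \ref{thm:2} (see \cite[Lemma 5.1]{G} and the argument after it), whose short derivation we repeat in full.
\end{remark}

\begin{remark} \label{rem:integral}
Integral penalties also have precedents.
Quadratic ones go back to Lukoyanov \cite{L07,L09}.
Ren, Touzi, and Zhang \cite{RTZ}, working with second-order equations and another notion of solution, use $L^q$ distances between stopped paths and note that these tend to the supremum distance as $q \to \infty$.
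They keep $q$ fixed and assume uniform continuity in the corresponding distance.
The approximation of a maximum by the logarithm of a sum or integral of exponentials is standard; see, e.g., \cite[Section 3.1.5]{BV}.
What we add is the choice of its accuracy \emph{after} the weight of the penalty, together with a gradient bound independent of that accuracy.
This uses compactness, and it does not produce a single functional with the exact properties in \cite[Theorem 4.2]{G}.
\end{remark}

\section{Penalty functional}
\label{sec:penalty}

For $\beta > 0$, put $f(u) := e^{\beta \|u\|^2}$, $u \in \R^n$.
For $w \in C$ and $t \in [0,T]$, define
\[
    V_\beta(w) := \frac1\beta \ln \biggl( \frac{1}{T+h} \int_{-h}^{T} f(w(\xi)) \rd\xi \biggr),
    \qquad
    Q_\beta(t,w) := \frac{2 \int_{t}^{T} f(w(\xi))\, w(\xi) \rd\xi}{\int_{-h}^{T} f(w(\xi)) \rd\xi}.
\]
The formulas show that $V_\beta$ and $Q_\beta$ are continuous, that $V_\beta$ is even and $Q_\beta$ is odd in $w$, and that
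\begin{equation} \label{basic}
    V_\beta(w) \geq 0 = V_\beta(0),
    \qquad \|Q_\beta(t,w)\| \leq 2 \|w\|_\infty.
\end{equation}

\begin{proposition} \label{prop}
The functionals $V_\beta$ have the following properties.
\begin{itemize}
    \item[\rm (i)] For every compact $W \subset C$ and every $\gamma > 0$, there is $\beta > 0$ such that $V_\beta(w) \geq \|w\|_\infty^2 - \gamma$ for all $w \in W$.
    \item[\rm (ii)] For every $\beta > 0$ and $a \in C$, the functional $\psi(t,x) := V_\beta(x(\cdot \wedge t) - a)$ is $ci$-smooth, with
    \[
        \partial_t \psi(t,x) = 0,
        \qquad \nabla \psi(t,x) = Q_\beta(t, x(\cdot \wedge t) - a).
    \]
\end{itemize}
\end{proposition}

\begin{proof}
(i)
The set $W$ is bounded and equicontinuous.
Hence there is $\rho \in (0, T+h]$ such that, for every $w \in W$, the function $\|w(\cdot)\|^2$ oscillates by at most $\gamma/2$ on each subinterval of $[-h,T]$ of length $\rho$.
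Integrating only over such an interval that contains a maximum point of $\|w(\cdot)\|$, we get
\[
    V_\beta(w) \geq \|w\|_\infty^2 - \frac{\gamma}{2} - \frac1\beta \ln \frac{T+h}{\rho}.
\]
Any sufficiently large $\beta$ will do.

(ii)
The functional and its proposed derivatives are continuous.
Fix $(t,x) \in [0,T) \times C$ and $z \in \Lip(t,x)$, and put $w := x(\cdot \wedge t) - a$.
For $(\tau,u) \in [t,T] \times \R^n$, let
\[
    g(\tau,u) := \int_{-h}^{\tau} f(z(\xi) - a(\xi)) \rd\xi + \int_{\tau}^{T} f(u - a(\xi)) \rd\xi.
\]
Then $\psi(\tau,z) = \beta^{-1} \ln \bigl( g(\tau, z(\tau)) / (T+h) \bigr)$ and $\psi(t,z) = \psi(t,x)$.
The function $g$ is positive and continuously differentiable, with $\partial_\tau g(\tau,u) = f(z(\tau) - a(\tau)) - f(u - a(\tau))$.
At the point $(t, z(t)) = (t, x(t))$ we therefore have
\[
    g = \int_{-h}^{T} f(w(\xi)) \rd\xi,
    \qquad \partial_\tau g = 0,
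    \qquad \nabla_u g = 2 \beta \int_{t}^{T} f(w(\xi))\, w(\xi) \rd\xi.
\]
Since $z(t+\delta) - x(t) = O(\delta)$, the first-order expansion of $\beta^{-1} \ln g$ at this point reads
\[
    \psi(t+\delta, z) - \psi(t,x)
    = \langle Q_\beta(t,w), z(t+\delta) - x(t) \rangle + o(\delta). \qedhere
\]
\end{proof}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Suppose that $\varphi_1 > \varphi_2$ somewhere.
Fix $\alpha > 0$ so small that
\[
    \Delta(t,x) := \varphi_1(t,x) - \varphi_2(t,x) - \alpha (T - t)
\]
has a positive maximum $m$ on $[0,T] \times D$.
Without using $(A.2)$, we show in three steps that, for every $\varepsilon \in (0, m/2)$, there are $\bar t \in [0,T)$, $\bar x, \bar y \in D$, and $s \in \R^n$ with
\begin{equation} \label{goal}
    H(\bar t, \bar x, s) - H(\bar t, \bar y, s) \geq \alpha,
    \qquad (1 + \|s\|) \|\bar x - \bar y\|_\infty \leq 10 \varepsilon.
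\end{equation}
This suffices: $(A.2)$ then gives $\alpha \leq 10 L_{H,D}\, \varepsilon$, which is false for small $\varepsilon$.

\smallskip

\textit{Step 1: choice of the penalty.}
Choose $\lambda \geq 1/\varepsilon$ such that
\begin{equation} \label{lambda}
    \varphi_2(t,x) - \varphi_2(t,y) \leq \varepsilon + \lambda \|x - y\|_\infty^2
    \quad \forall t \in [0,T], \ x, y \in D.
\end{equation}
This is possible because the left side is bounded and, by uniform continuity, is at most $\varepsilon$ when $\|x - y\|_\infty$ is small.
Next, apply Proposition \ref{prop}\,(i) with $W = \{x - y : x, y \in D\}$ and $\gamma = \varepsilon / (2\lambda)$ to fix $\beta$ such that
\begin{equation} \label{beta}
    2 \lambda V_\beta(x - y) \geq 2 \lambda \|x - y\|_\infty^2 - \varepsilon
    \quad \forall x, y \in D.
\end{equation}

\smallskip

\textit{Step 2: doubling the variables.}
For $k \in \mathbb{N}$, let $(t_k, x_k, \tau_k, y_k)$ maximize the continuous functional
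\[
    \Phi_k(t,x,\tau,y) := \varphi_1(t,x) - \varphi_2(\tau,y) - \alpha (T - t) - k (t - \tau)^2
    - 2 \lambda V_\beta\bigl( x(\cdot \wedge t) - y(\cdot \wedge \tau) \bigr)
\]
over the compact set $([0,T] \times D)^2$.
Stopping $x$ at $t$ and $y$ at $\tau$ does not change $\Phi_k$.
By \eqref{stop}, we may thus take $x_k = x_k(\cdot \wedge t_k)$ and $y_k = y_k(\cdot \wedge \tau_k)$.
Since $\Phi_k(t,x,t,x) = \Delta(t,x)$, the maximum is at least $m$:
\begin{equation} \label{max}
    m + k (t_k - \tau_k)^2
    \leq \varphi_1(t_k,x_k) - \varphi_2(\tau_k,y_k) - \alpha (T - t_k) - 2 \lambda V_\beta(x_k - y_k).
\end{equation}
The right side is bounded above, so $t_k - \tau_k \to 0$.
We pass to a subsequence along which $(t_k, x_k, \tau_k, y_k)$ converges to a point $(\bar t, \bar x, \bar t, \bar y)$, and put $r := \|\bar x - \bar y\|_\infty$.
Drop the term $k (t_k - \tau_k)^2$ in \eqref{max}, take the limit, and use \eqref{lambda} and \eqref{beta}:
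\[
    m \leq \Delta(\bar t, \bar x) + \varphi_2(\bar t, \bar x) - \varphi_2(\bar t, \bar y)
    - 2 \lambda V_\beta(\bar x - \bar y)
    \leq \Delta(\bar t, \bar x) + 2 \varepsilon - \lambda r^2.
\]
This has two consequences.
First, $\Delta(\bar t, \bar x) \geq m - 2\varepsilon > 0$, so $\bar t < T$ by \eqref{terminal}.
Second, since $\Delta \leq m$ and $\lambda \geq 1/\varepsilon$,
\begin{equation} \label{r}
    \lambda r^2 \leq 2 \varepsilon, \qquad r \leq 2 \varepsilon.
\end{equation}

\smallskip

\textit{Step 3: the viscosity inequalities.}
Take $k$ large enough that $t_k, \tau_k < T$, and set
\begin{align*}
    \psi_1(t,x) &:= \alpha (T - t) + k (t - \tau_k)^2 + 2 \lambda V_\beta(x(\cdot \wedge t) - y_k), \\
    \psi_2(\tau,y) &:= - k (t_k - \tau)^2 - 2 \lambda V_\beta(y(\cdot \wedge \tau) - x_k).
\end{align*}
Up to additive constants, $\varphi_1 - \psi_1$ equals $\Phi_k(\cdot,\cdot,\tau_k,y_k)$ and, as $V_\beta$ is even, $\varphi_2 - \psi_2$ equals $-\Phi_k(t_k,x_k,\cdot,\cdot)$.
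So the first has a maximum over $[0,T] \times D$ at $(t_k,x_k)$, and the second has a minimum at $(\tau_k,y_k)$.
By Proposition \ref{prop}\,(ii), $\psi_1$ and $\psi_2$ are $ci$-smooth.
As $Q_\beta$ is odd in $w$, their $ci$-derivatives at these points are $(q_k - \alpha, s_k)$ and $(q_k, s_k')$ respectively, where
\[
    q_k := 2 k (t_k - \tau_k),
    \qquad s_k := 2 \lambda Q_\beta(t_k, x_k - y_k),
    \qquad s_k' := 2 \lambda Q_\beta(\tau_k, x_k - y_k).
\]
Definition \ref{def:local} gives
\[
    q_k - \alpha + H(t_k, x_k, s_k) \geq 0 \geq q_k + H(\tau_k, y_k, s_k').
\]
Since $\lambda$ and $\beta$ do not depend on $k$, both $s_k$ and $s_k'$ tend to $s := 2 \lambda Q_\beta(\bar t, \bar x - \bar y)$.
Cancelling $q_k$ and passing to the limit by $(A.1)$ yields the first inequality in \eqref{goal}.
Finally, $\|s\| \leq 4 \lambda r$ by \eqref{basic}, so \eqref{r} gives $(1 + \|s\|)\, r \leq r + 4 \lambda r^2 \leq 10 \varepsilon$, which is the second.
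\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Suppose again that $\varphi_1 > \varphi_2$ somewhere.
Steps 1--3 above apply, and we keep their notation.
For $v \in B(1)$, the path $z := z_{t_k,x_k,v}$ lies in $D$ by \eqref{lines}; note also that $z_{\tau_k,y_k,0} = y_k$.
For small $\delta > 0$, the maximum and minimum properties in Step 3 give
\begin{align*}
    \psi_1(t_k + \delta, z) - \psi_1(t_k, x_k)
    &\geq \varphi_1(t_k + \delta, z) - \varphi_1(t_k, x_k) \geq - L_{\varphi_1,D}\, \delta, \\
    \psi_2(\tau_k + \delta, y_k) - \psi_2(\tau_k, y_k)
    &\leq \varphi_2(\tau_k + \delta, y_k) - \varphi_2(\tau_k, y_k) \leq L_{\varphi_2,D}\, \delta.
\end{align*}
Dividing by $\delta$ and letting $\delta \to 0^+$, we find
\[
    q_k - \alpha + \langle s_k, v \rangle \geq - L_{\varphi_1,D},
    \qquad q_k \leq L_{\varphi_2,D}.
\]
Thus $-\langle s_k, v \rangle \leq R := L_{\varphi_1,D} + L_{\varphi_2,D}$ for all $v \in B(1)$.
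It follows that $\|s_k\| \leq R$, and so $\|s\| \leq R$.
The numbers $R$ and $\alpha$ do not depend on $\varepsilon$, and by $(A.1)$ the Hamiltonian is uniformly continuous on the compact set $[0,T] \times D \times B(R)$.
Hence \eqref{goal} is impossible for small $\varepsilon$.
\end{proof}

\end{document}
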